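# Limits of Falsification: Impossibility and Minimax Rates for Testing Structural Assumptions on Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate counterfactuals are usually computed by assuming that the causal mechanism is triangular monotone or an optimal transport map. Braun, Daoud and Peña showed that a covariate can refute such an assumption when the observed distributions are known. We determine what can be refuted from a finite sample. First, without smoothness assumptions, no valid test of triangularity has power against violations beyond the first outcome coordinate, and no valid test of bijectivity has any power. In contrast, every violation of the optimal transport assumption is detectable. Second, for $s$-smooth distributions we derive minimax testing rates. For optimal transport, and for triangular maps with $s\ge1$, the smallest detectable violation is, up to logarithms, the classical nonparametric testing rate plus the $s$-th power of the estimation error of the mechanism. With Lipschitz distributions in dimension $d$, detecting a violation of size $\varepsilon$ takes about $\varepsilon^{-(d+4)/2}$ observations for optimal transport, $\varepsilon^{-(d+1)}$ for triangular maps, and $\varepsilon^{-(d+2)}$ for general bijections.

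## 1 Introduction

Two analysts are asked what a patient's blood counts would have been in the other arm of a randomised trial. One fits an autoregressive flow and the other an optimal transport map. Both reproduce the outcome distribution in each arm, yet their answers differ. Can the trial show that one of them is wrong, and how many patients does that take?

Braun, Daoud and Peña (2026) answered the first question for known distributions. Suppose a baseline covariate is related to the outcome only through its latent cause. Then a structural class fits the data exactly when the latent it recovers is independent of the treatment given the covariate. In practice, the map that recovers the latent is an unknown function of $d$ variables. They leave open how its estimation affects the test.

We show that this step decides which assumptions can be tested, and at what cost.

- **Testability without smoothness (Section 4, Theorem 5).** For each of three classes we find exactly the alternatives against which a valid test can have power. For the triangular class, only the first coordinate can be checked. For the optimal transport class, every violation can be detected. For general bijections, none can.
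- **Minimax rates (Section 5, Theorem 6).** Under Hölder smoothness we give upper and lower bounds that match up to logarithms, apart from one range of smoothness for the triangular class. The rates have a phase transition. On one side, not knowing the mechanism costs at most logarithmic factors. On the other, it costs a power of the sample size.
- **An optimal test (Proposition 7).** We correct the estimated latent for its estimation error. The resulting test is uniformly valid and can detect violations much smaller than that error.

The table gives the sample size needed to detect a violation of size $\varepsilon$, ignoring logarithms.

| Hypothesis | No smoothness | Lipschitz ($s=1$) | $s\ge2$ |
|---|---|---|---|
| Optimal transport | every violation detectable | $\varepsilon^{-(d+4)/2}$ | $\varepsilon^{-2-d/(2s)}$ |
| Triangular monotone | first coordinate only | $\varepsilon^{-(d+1)}$ | $\varepsilon^{-2-d/(2s)}$ |
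| Some bijection | no violation detectable | $\varepsilon^{-(d+2)}$ | $\varepsilon^{-2-d/s}$ |

## 2 Background and Problem Setup

This section turns data consistency into a testing problem and defines the size of a violation.

**Notation.** Let $d\ge2$, let $\Omega=(0,1)^d$, and let $\eta$ be the uniform distribution on $\Omega$. We write $T_\#$ for the pushforward, $W_1,W_2$ for Wasserstein distances, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The space $C^s$ consists of functions with $\lceil s\rceil-1$ bounded derivatives, the last of which are Hölder with exponent $s-\lceil s\rceil+1$. In particular, $s=1$ means Lipschitz.

**Problem setup.** We consider a randomised treatment $A\in\{0,1\}$, a covariate $V\in\{-1,1\}$ and an outcome $Y\in\Omega$.

**Definition 1 (Trial).** A *trial* is a pair $P=(P_0,P_1)$ of distributions of $(Y,V)$ with the same $V$-marginal, whose $Y$-marginals $\nu_a$ have densities $p_a$. We write $m_a(y)=\mathbb E[V\mid Y=y,A=a]$. The data are $n$ independent draws from each $P_a$.

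A bijective causal model states that $Y=f_A(U)$, with $f_a$ invertible and $A$ independent of $(U,V)$. Its counterfactual map is $T^f=f_1\circ f_0^{-1}$. By the testability theorem of Braun et al. (2026), a pair of diffeomorphisms $h=(h_0,h_1)$ is consistent with the data if and only if $h_A^{-1}(Y)$ is independent of $A$ given $V$. When $(h_a)_\#\eta=\nu_a$, this says that the *latent profiles* $M_a=m_a\circ h_a$ of the two arms agree.

**Definition 2 (Violation).** For measurable maps with $(h_a)_\#\eta=\nu_a$, let
$$\Delta(P;h)=\|m_0\circ h_0-m_1\circ h_1\|_1 .$$
We write $\Delta_{\rm tri}(P)$ when the $h_a$ are the Knothe–Rosenblatt (KR) maps, that is, the triangular monotone transports. We write $\Delta_{\rm ot}(P)$ when they are the Brenier maps. We write $\Delta_{\rm bij}(P)$ for the infimum over all $h$.

The violation is a counterfactual error seen through the covariate. If the truth is bijective and $h$ is invertible, then
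$$\Delta(P;h)=\mathbb E_{Y\sim\nu_0}\big|m_1(T^f(Y))-m_1(T^h(Y))\big| .$$
Every coupling of $\nu_0$ and $\nu_1$ is the image of $\eta$ under some $h$. Hence $\Delta_{\rm bij}$ is the $W_1$ distance between $(m_0)_\#\nu_0$ and $(m_1)_\#\nu_1$. It vanishes when the two arms are equally informative about $V$ in the sense of Blackwell (1953).

For a class $\mathcal C\in\{{\rm tri},{\rm ot},{\rm bij}\}$, the null hypothesis is $\mathcal H_{\mathcal C}=\{P:\Delta_{\mathcal C}(P)=0\}$. It contains the set $\mathcal H^\infty_{\mathcal C}$ of trials generated by a model with $U\sim\eta$ and $C^\infty$ diffeomorphisms $f_a$ of $\Omega$ in the class. Our tests are valid on the larger set, and our lower bounds use only the smaller one. The results therefore hold for any regularity convention in between.

Section 5 uses the following assumption, with fixed $s>0$ and $B\ge2$.

**Assumption 3 (Smoothness).** Extend $p_a$ and $m_a$ to $\mathbb R^d$ by reflection in the faces of $\Omega$. The extensions have $C^s$ norm at most $B$, and $p_a\ge1/B$. We call the set of such trials $\mathcal P_s$.

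The reflection is a boundary condition, and it imposes nothing when $s\le1$.

**Definition 4 (Resolution).** Fix $\alpha\in(0,1/2)$. The *resolution* $\rho_n(\mathcal C)$ is the infimum of all $\rho$ for which some test rejects with probability at most $\alpha$ on $\mathcal P_s\cap\mathcal H_{\mathcal C}$ and at least $1-\alpha$ on $\mathcal P_s\cap\{\Delta_{\mathcal C}\ge\rho\}$.

Braun et al. (2026) measure the resolution of one test along rotations. Definition 4 covers all tests and all directions.

## 3 Related Work

**Identification and tests of counterfactual models.** Triangular mechanisms underlie causal normalising flows (Javaloy et al., 2023), and Ribeiro et al. (2025) use Brenier maps. Nasr-Esfahany et al. (2023) and Botvinick-Greenhouse and Yang (2026) identify a general bijection from several pairs of distributions, assuming that one exists. For scalar outcomes, Dong and Shen (2018) and Frandsen and Lefgren (2018) use covariates to test rank invariance or similarity. The closest work is Braun et al. (2026), whose hypothesis we test. We are not aware of earlier validity guarantees or lower bounds for their problem with unknown maps.

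**Minimax and impossible testing.** The rate $n^{-2s/(4s+d)}$ for detecting a smooth signal is classical (Ingster and Suslina, 2003). Comparing two curves up to an unknown shift loses at most a logarithm (Collier, 2012). Our unknown transformation is infinite dimensional and can change the exponent. Shah and Peters (2020) show that conditional independence given a continuous variable is untestable, and Neykov et al. (2021) give rates under smoothness. Here the conditioning variable is binary, and the difficulty comes from the unknown map.

**Tools.** Hütter and Rigollet (2021) and Manole et al. (2024) give estimation rates for Brenier maps, and Manole et al. (2023) linearise the Monge–Ampère equation for inference. Our second-order correction follows the idea of truncated higher-order influence functions (Robins et al., 2008). The lower bounds borrow three devices: resampling from a large finite table (Gretton et al., 2012; Barber, 2020), moment matching (Lepski et al., 1999), and a second-moment bound for shuffled samples (Paslev and Huleihel, 2023).

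## 4 Testability without Smoothness

We begin with the intuition. Consider a finite table that lists both potential outcomes of many patients. If the first coordinates are in the same order under both treatments, some triangular monotone map reproduces the whole table. Indeed, no two patients share a first coordinate, so the map can treat each patient's other coordinates separately. A sample cannot distinguish a continuous population from a sufficiently large table. Optimal transport behaves differently, because it is defined by a cost that depends continuously on the distributions.

Let $F_a$ be the distribution function of the first coordinate $Y_1$ in arm $a$. We say that a trial *passes in the first coordinate* if $(F_a(Y_1),V)$ has the same law in both arms. A sequence of tests is *consistent* against a trial if its power there tends to one.

**Theorem 5 (Testability without smoothness).**

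1. For every $n$, a test of level $\alpha$ on $\mathcal H^\infty_{\rm bij}$ has power at most $\alpha$ against every trial.
2. For every $n$, a test of level $\alpha$ on $\mathcal H^\infty_{\rm tri}$ has power at most $\alpha$ against every trial that passes in the first coordinate. Conversely, there are tests of level $\alpha$ on $\mathcal H_{\rm tri}$, for every $n$, that are consistent against all other trials.
3. There are tests of level $\alpha$ on $\mathcal H_{\rm ot}$, for every $n$, that are consistent against every trial outside $\mathcal H_{\rm ot}$.

The proof of the two negative statements works for any finite covariate, and a coordinatewise change of variables transfers them to $\mathbb R^d$. They therefore apply to Setting 3 of Braun et al. (2026), where the second latent coordinate is reflected. With the canonical maps supplied, their simulation rejects triangularity there from a few hundred observations. But that trial passes in the first coordinate. Without further assumptions, no valid test has power against it at any sample size.

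## 5 Resolution of Structural Tests

Under Assumption 3, two things can hide a violation. The first is sampling noise, which hides violations of size $n^{-2s/(4s+d)}$ even when the maps are known. The second is that the map is only known up to some error $r_n$. Suppose the latent profile oscillates with wavelength about $r_n$. An unnoticed shift by half a wavelength then turns agreement between the arms into disagreement. An $s$-smooth oscillation of this wavelength can have height $r_n^s$.

Up to logarithms, $r_n=n^{-(s+1)/(2s+d)}$ for the Brenier map. For the KR map with $s\ge1$ we have $r_n=n^{-s/(2s+d-1)}$, the rate for a distribution function conditional on $d-1$ variables. The next theorem shows that in these cases there is no further obstruction.

Constants may depend on $s,d,B,\alpha$. We write $a_n\approx b_n$ if $a_n/b_n$ lies between two fixed powers of $\log n$ for large $n$.

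**Theorem 6 (Minimax resolution).**

1. For every $s>0$,
$$\rho_n({\rm ot})\approx n^{-\frac{2s}{4s+d}}+n^{-\frac{s(s+1)}{2s+d}} .$$
2. For every $s\ge1$,
$$\rho_n({\rm tri})\approx n^{-\frac{2s}{4s+d}}+n^{-\frac{s^2}{2s+d-1}} .$$
3. For $s<1$, let $c_s=\min_{k\in\{1,2,\dots\}}s^{2-k}/(2s+k-1)>0$. Then
$$n^{-s^d/2}\lesssim\rho_n({\rm tri})\lesssim(\log n/n)^{c_ss^d}.$$
If $s\le1/2$, then $c_s=1/2$ and the bounds match up to logarithms.
4. For every $s>0$, $\ \rho_n({\rm bij})\approx n^{-\frac{s}{2s+d}}$.

The optimal transport class attains the known-map exponent exactly when $4s^2\ge(1-s)d$. Lipschitz smoothness therefore suffices in every dimension. For $s\ge1$, the triangular class attains it exactly when $4s^2-4s+2\ge(2-s)d$, so it needs two derivatives to do so in every dimension. Below Lipschitz smoothness, an error in one coordinate is amplified by each later coordinate, and the exponent decays exponentially in $d$. Finally, testing for an arbitrary bijection is as hard as estimating the whole distribution.

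For $s>1$, the error $r_n$ of the estimated map can be much larger than the resolution. The upper bounds in parts 1 and 2 therefore rest on a bias correction. Below, $r_n$ is the rate given above with $n$ replaced by $n/\log n$, and HS denotes the Hilbert–Schmidt norm on $L^2(\Omega)$.

**Proposition 7 (Debiased latent profile).** Consider one arm in the setting of Theorem 6(1) or 6(2). There is an estimator $\hat M$ of its latent profile $M$, built from a pilot sample and a fresh sample, with the following property. With probability at least $1-\alpha/4$ over the pilot, and conditionally on it,
$$\|\mathbb E\hat M-M\|_2+\|\operatorname{Cov}\hat M\|_{\rm HS}^{1/2}\lesssim\big(n^{-\frac{2s}{4s+d}}+r_n^s\big)\log n .$$

The optimal test computes two conditionally independent copies of $\hat M_0-\hat M_1$ and rejects when their inner product is large.

## 6 Discussion

With known distributions, the triangular and optimal transport assumptions are checked by the same conditional independence. With a sample they differ sharply. A rejection of optimal transport can be justified without smoothness assumptions. A rejection of triangularity beyond the first coordinate always depends on some additional assumption.

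Several questions remain. We do not determine the logarithmic factors. For the triangular class with $1/2<s<1$, we determine the exponent only up to a factor that does not depend on $d$. The tests behind Theorem 6 use $s$ and $B$, and we have not tuned their constants or their computational cost. Finally, as in Braun et al. (2026), a rejection concerns the class together with the assumption that $V$ has no direct effect on $Y$.

## Appendix A. Proofs

### A.1 Theorem 5: Testability without smoothness

**Lemma 8 (Sliding a ball).** Suppose a closed ball stays in an open set $O\subset\mathbb R^d$ while it is translated along a segment. Then some volume-preserving $C^\infty$ diffeomorphism performs this translation on the ball and is the identity outside a compact subset of $O$.

*Proof.* Rotate so that the segment is parallel to $e_1$. Let $\chi\in C_c^\infty(O)$ equal one near the swept region. Use the flow of the divergence-free field $(\partial_2(y_2\chi),-\partial_1(y_2\chi),0,\dots,0)$. ∎

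#### A.1.1 The negative statements

Let $Q$ be the trial and $\Phi$ the test, extended by zero to outcomes outside $\Omega$.

*Step 1: a table.* We construct $(Y^0,Y^1,V)$ with $(Y^a,V)\sim Q_a$. In part 1, take $Y^0$ and $Y^1$ independent given $V$. In part 2, glue $Q_0$ and $Q_1$ along the common law of $(F_a(Y_1),V)$, so that $F_0(Y^0_1)=F_1(Y^1_1)$. Draw $N$ independent copies $(Y_i^0,Y_i^1,V_i)$.

*Step 2: interpolation.* Almost surely there is a $C^\infty$ diffeomorphism $T$ of $\Omega$ in the class that equals the translation by $Y^1_i-Y^0_i$ near each $Y_i^0$.

In part 1, the $2N$ points are distinct. Since $d\ge2$, Lemma 8 lets us move small balls around the $Y_i^0$, one at a time, along polygonal paths that avoid the other points.

In part 2, the first coordinates are distinct within each arm and have the same order in both. Choose an increasing diffeomorphism $T_1$ of $(0,1)$ that is the required translation near each $Y^0_{i,1}$. For $k\ge2$, choose increasing diffeomorphisms $t_{ik}$ of $(0,1)$ that are the required translations near $Y^0_{i,k}$. Let $\chi_i$ be smooth $[0,1]$-valued cutoffs with disjoint supports, equal to one near $Y^0_{i,1}$. Set
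$$T_k(y)=y_k+\sum_i\chi_i(y_1)\big(t_{ik}(y_k)-y_k\big).$$
For each $y_1$ this is an increasing diffeomorphism in $y_k$, as required.

*Step 3: averaging.* Let $\xi$ have a smooth density supported in the unit ball. Let $R_a^\varepsilon$ be the law of $(Y^a_I+\varepsilon\xi,V_I)$, where $I$ is uniform on $\{1,\dots,N\}$. Let $\omega$ be the uniform distribution on $\Omega\times\{\pm1\}$. Put $P_0=(1-\varepsilon)R_0^\varepsilon+\varepsilon\omega$, and let $P_1$ be its image under $(y,v)\mapsto(T(y),v)$.

For small $\varepsilon$, the density $p_0$ is smooth and positive on the closed cube. Taking $f_0$ to be its KR map and $f_1=T\circ f_0$ shows that $P\in\mathcal H_{\mathcal C}^\infty$. Moreover, $P_a$ is within $\varepsilon$ of $R_a^\varepsilon$ in total variation. Thus $\limsup_{\varepsilon\to0}\mathbb E_{R^\varepsilon}\Phi\le\alpha$ for almost every table. By Fatou's lemma, the same holds after averaging over the table.

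The $2n$ sampled indices are distinct with probability at least $1-2n^2/N$. On that event, after averaging over the table, the data are independent draws from $Q_0$ and $Q_1$ with noise $\varepsilon\xi$ added. Since $Y$ has a density, these noisy laws converge to $Q_a$ in total variation. Hence $\mathbb E_Q\Phi\le\alpha+2n^2/N$. Let $N\to\infty$. ∎

#### A.1.2 The positive statements

For any pair $P$ of distributions on $[0,1]^d\times\{\pm1\}$, define
$$\Gamma(P)=\min\mathbb E\big[|Y^0-U|^2+|Y^1-U|^2+|V^0-V^1|\big]-\sum_aW_2^2(\eta,\nu_a).$$
The minimum is over couplings with $U\sim\eta$ and $(Y^a,V^a)\sim P_a$, and it is attained by compactness. Clearly $\Gamma\ge0$.

For a trial, the optimal coupling of $\eta$ and $\nu_a$ is unique and is given by the almost everywhere invertible map $h_a$ (Brenier, 1991). So $\Gamma(P)=0$ if and only if some coupling has $Y^a=h_a(U)$ and $V^0=V^1$. This is equivalent to $m_0\circ h_0=m_1\circ h_1$ almost everywhere.

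Each cost is $2\sqrt d$-Lipschitz in $(y^a,v^a)$ for the metric $|y-y'|+|v-v'|$. Gluing couplings therefore gives, for the empirical distributions $\hat P_a$,
$$|\Gamma(\hat P)-\Gamma(P)|\le4\sqrt d\sum_aW_1(\hat P_a,P_a).$$
The space is compact, so $\gamma_n=\sup_{P_a}\mathbb EW_1(\hat P_a,P_a)\to0$. Reject when $\Gamma(\hat P)>8\sqrt d\,\gamma_n/\alpha$. By Markov's inequality, this test has level $\alpha$ and is consistent whenever $\Gamma(P)>0$. This proves part 3.

The argument also works in dimension one, where the Brenier map is the quantile function. Every trial in $\mathcal H_{\rm tri}$ passes in the first coordinate, so applying the test to $(Y_1,V)$ completes part 2. ∎

### A.2 Theorem 6 and Proposition 7: Upper bounds

#### A.2.1 Preliminaries

We split each arm into five parts and write $n$ for the size of a part. We drop the arm index where possible. Call $(p,m)$ *admissible* if it describes an arm that satisfies Assumption 3.

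**Smoothing.** We extend functions evenly to the torus $(\mathbb R/2\mathbb Z)^d$. For vector fields, component $k$ is extended oddly in $y_k$ and evenly in the other variables. Let $K_b$ be the Fourier multiplier $\prod_k\varkappa(b\xi_k)$, where $\varkappa$ is smooth, even, compactly supported and equal to one near zero. We use the following standard facts for $b\le1$.

- $K_b$ has rank $O(b^{-d})$. On $L^2$ and $L^\infty$, it has norm $O(1)$, and $\nabla K_b$ has norm $O(1/b)$.
- If $\|f\|_{C^s}\lesssim1$, then $\|f-K_bf\|_\infty\lesssim b^s$. For $s>1$, also $\|\nabla(f-K_bf)\|_\infty\lesssim b^{s-1}$.
- (Interpolation.) If $\|f\|_{C^s}\lesssim1$ and $\|f\|_\infty\lesssim b^s$, then $\|f\|_{C^\gamma}\lesssim b^{s-\gamma}$ for $0<\gamma\le s$.

**The canonical maps.** Write $g=h^{-1}$. Let $p^{(k)}$ be the density of the first $k$ coordinates, with $p^{(0)}=1$. For the KR map,
$$g_k=y_k+\frac{\Lambda_kp}{p^{(k-1)}},\qquad \Lambda_kp(y)=\int_0^1\big(\mathbf 1\{z\le y_k\}-y_k\big)\,p^{(k)}(y_{<k},z)\,dz. \tag{1}$$
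Thus $g-{\rm id}$ is bounded in $C^s$ on the torus, and $\partial_kg_k\asymp1$. For $s\ge1$, it follows that $h-{\rm id}$ is also bounded in $C^s$.

For the Brenier map we use Caffarelli's regularity theory on the torus (Cordero-Erausquin, 1999; Manole et al., 2024, Section 2.2 of the arXiv version). It states that the optimal map from $p$ to the uniform density is $\nabla\phi$, where $\phi-|y|^2/2$ is periodic and
$$\det D^2\phi=p,\qquad D^2\phi\asymp I,\qquad\|D^2\phi\|_{C^\gamma}\lesssim1\quad\text{for each non-integer }\gamma\in(0,s].$$
By uniqueness, $\nabla\phi$ commutes with the reflections. It therefore maps $\Omega$ onto itself and equals $g$ there. Both $g-{\rm id}$ and $h-{\rm id}$ are bounded in $C^{s\vee1}$.

Set
$$\beta=(\log n/n)^{1/(2s+d)},\qquad r^{(k)}=(\log n/n)^{s/(2s+k-1)},$$
so that $r^{(d+1)}=\beta^s$.

**Lemma 9 (Pilot).** From the first part one can select an admissible $(\hat p,\hat m)$ such that, with probability at least $1-\alpha/4$,
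$$\|\hat p-p\|_\infty+\|\hat m-m\|_\infty\lesssim\beta^s,\qquad\|\hat p-p\|_{H^{-1}}\lesssim\beta^{s+1},$$
and the inverse KR maps satisfy $\|\hat g_k-g_k\|_\infty\lesssim r^{(k)}$ for all $k$.

*Proof.* The functions $K_\beta p$ and $K_\beta(pm)$ have unbiased estimators that are sample averages. So do $K_bp^{(k-1)}$ and $K_b\Lambda_kp$, where we take $b^s=r^{(k)}$. The summands have size and variance $O(\beta^{-d})$ in the first two cases. In the other two they have size and variance $O(b^{-(k-1)})$, because only $k-1$ coordinates are localised. Bernstein's inequality on a grid of polynomial size, together with the bias bound, gives uniform errors $O(\beta^s)$ and $O(r^{(k)})$.

In $H^{-1}$, the estimator of $p$ has bias $O(\beta^{s+1})$, since $p-K_\beta p$ contains only frequencies of size $\gtrsim1/\beta$. Its variance is
$$\lesssim\frac1n\sum_{0<|\xi|\lesssim1/\beta}|\xi|^{-2}\lesssim\frac{\beta^{2-d}\log n}{n}=\beta^{2s+2}.$$
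Markov's inequality gives an $H^{-1}$ error of order $\beta^{s+1}$.

Select any admissible pair that lies within these error bounds of all the estimators, and an arbitrary admissible pair if there is none. The truth qualifies with the stated probability. The triangle inequality and (1) give the claim. ∎

From now on we condition on pilots that satisfy Lemma 9. We write $\hat h=\hat g^{-1}$ for the canonical map of $\hat p$ in the class under study.

#### A.2.2 Parts 3 and 4: plug-in tests

It suffices to estimate $\Delta_{\mathcal C}$ at the stated rate and to threshold the estimate. For part 4,
$$W_1(m_\#p,\hat m_\#\hat p)\lesssim\|m-\hat m\|_\infty+\|p-\hat p\|_1\lesssim\beta^s .$$

For part 3, let $E_k$ be the uniform error of the $k$-th component of $\hat h$. We have $g_k\circ h=\hat g_k\circ\hat h$ and $\partial_kg_k\gtrsim1$, and $g_k$ is $s$-Hölder. Hence $E_k\lesssim r^{(k)}+\sum_{j<k}E_j^s$. By induction,
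$$\|m\circ h-\hat m\circ\hat h\|_\infty\lesssim\max_{k\le d+1}\big(r^{(k)}\big)^{s^{d+1-k}}\le(\log n/n)^{c_ss^d}.$$
The term $k=1$ in the definition of $c_s$ equals $1/2$. For $s\le1/2$ and $k\ge2$, the terms are at least $2^{k-2}/k\ge1/2$. ∎

#### A.2.3 Proposition 7: Debiased latent profile

Let $r=\beta^{s+1}$ in the optimal transport case and $r=r^{(d)}$ in the triangular case. In both cases $r\le\beta^s$. Let $t$ be the smallest power of $1/2$ that satisfies
$$t\ge r,\qquad n^2t^{4s+d}\ge1. \tag{2}$$
We must prove a bound of order $t^s\log n$. Comparing exponents shows that
$$\beta^{2s-\gamma}\lesssim t^s\qquad\text{whenever }\gamma<4s^2/(4s+d). \tag{3}$$
If $s>1$, fix such a $\gamma$ with $0<\gamma<\min(1,s-1)$.

We work with $X=\hat g(Y)$. Its density is $q=(p/\hat p)\circ\hat h$, and the regression of $V$ on $X$ is $\tilde m=m\circ\hat h$. Define
$$\bar m=\hat m\circ\hat h,\qquad G=g\circ\hat h={\rm id}+\delta,\qquad w=\tilde m-\bar m\circ G .$$
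The function $\bar m$ is known, and
$$M=\bar m+w\circ G^{-1}. \tag{4}$$
The functions $q,\bar m,w,\delta$ are bounded in $C^s$, and $\|q-1\|_\infty+\|\tilde m-\bar m\|_\infty\lesssim\beta^s$. Since $G^{-1}$ is Lipschitz, $|G^{-1}(u)-u|\lesssim|\delta(u)|$.

**Step 1: linearising the map.** We claim that $\|\delta\|_2\lesssim r$. For $s>1$, we also claim that there is a known linear operator $L$, with norm $O(1)$ on $L^2$, such that
$$\lambda:=L(q-1)\quad\text{satisfies}\quad\|\delta-\lambda\|_2\lesssim t^s .$$
In the triangular case, both bounds hold uniformly.

*Triangular case.* Lemma 9 gives $\|\delta\|_\infty\lesssim r$. The map $G$ is triangular monotone and transports $q$ to $\eta$, so (1) gives $\delta_k=\Lambda_kq/q^{(k-1)}$. Take $L=(\Lambda_1,\dots,\Lambda_d)$, which annihilates constants. Then $\lambda_k=q^{(k-1)}\delta_k$. Therefore
$$\|\lambda\|_\infty\lesssim r,\qquad\|\lambda\|_{C^s}\lesssim1,\qquad\|\delta-\lambda\|_\infty\lesssim\beta^sr\lesssim t^s .$$

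*Optimal transport case.* Let $\zeta=\phi-\hat\phi$, normalised to have mean zero, so that $\delta=\nabla\zeta\circ\hat h$. Let $\mathsf A_\theta$ be the cofactor matrix of $D^2\hat\phi+\theta D^2\zeta$, and let $\bar{\mathsf A}=\int_0^1\mathsf A_\theta\,d\theta$. These matrices are uniformly elliptic and Hölder, with weakly divergence-free rows. Thus
$$p-\hat p=\operatorname{tr}(\bar{\mathsf A}D^2\zeta)=\operatorname{div}(\bar{\mathsf A}\nabla\zeta).$$
Testing against $\zeta$ gives $\|\nabla\zeta\|_2\lesssim\|p-\hat p\|_{H^{-1}}\lesssim r$. For $s>1$, the Schauder estimate and interpolation give
$$\|\zeta\|_{C^{2+\gamma}}\lesssim\|p-\hat p\|_{C^\gamma}+\|\zeta\|_2\lesssim\beta^{s-\gamma},\qquad\text{so}\qquad\|\delta\|_\infty\lesssim\beta^{s-\gamma}. \tag{5}$$

Define $Lf=\nabla z\circ\hat h$, where $z$ is periodic and $\operatorname{div}(\mathsf A_0\nabla z)$ equals $\hat p\,(f\circ\hat g)$ minus its mean. The energy estimate shows that $L$ is bounded. For $f=q-1$, the right-hand side is $p-\hat p$, so
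$$\operatorname{div}\big(\mathsf A_0\nabla(\zeta-z)\big)=\operatorname{div}\big((\mathsf A_0-\bar{\mathsf A})\nabla\zeta\big).$$
Hence $\|\delta-\lambda\|_2\lesssim\|D^2\zeta\|_\infty\|\nabla\zeta\|_2\lesssim\beta^{s-\gamma}r\lesssim t^s$.

**Step 2: linearising the profile.** Let
$$w^*=q\,(\tilde m-\bar m)-\nabla\bar m\cdot\lambda,$$
where the last term is omitted if $s\le1$. We claim that $\|w-w^*\|_2\lesssim t^s$, uniformly in the triangular case.

The factor $q$ changes the first term by $O(\beta^{2s})$. Expanding $\bar m\circ G$ leaves a remainder $O(|\delta|^{s\wedge2})$, which we bound in three cases.

- In the triangular case it is uniformly $O(r^{s\wedge2})$. This is $O(t^s)$ by (2) if $s\le2$ and by (3) if $s>2$.
- For optimal transport with $s\le1$, its $L^2$ norm is $O(r^s)$ by Jensen's inequality.
- For optimal transport with $s>1$, (5) bounds its $L^2$ norm by a multiple of $\|\delta\|_\infty^{(s-1)\wedge1}r\lesssim\beta^{s-1}r=\beta^{2s}$.

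Together with Step 1, this proves the claim.

**Step 3: removing the composition in (4).** If $s\le1$, then $\|w\circ G^{-1}-w\|_2\lesssim r^s$. For optimal transport with $s>1$, we have $\|w\|_\infty\lesssim\beta^{s-\gamma}$, so interpolation gives $\|\nabla w\|_\infty\lesssim\beta^{s-1-\gamma}$. Then $\|w\circ G^{-1}-w\|_2\lesssim\beta^{2s-\gamma}$. In both cases,
$$\|M-\bar m-w\|_2\lesssim t^s. \tag{6}$$

There remains the triangular case with $s>1$. Put $b=r^{1/s}$. Interpolation gives $\|\nabla w\|_\infty\lesssim\beta^{s-1}$ and $\|D\delta\|_\infty\lesssim b^{s-1}$. Therefore
$$G^{-1}(u)-u=-\delta(G^{-1}(u))=-\delta(u)+O(b^{2s-1}),$$
and
$$w\circ G^{-1}=w-\nabla w\cdot\delta+O\big(r^{s\wedge2}+\beta^{s-1}b^{2s-1}\big).$$

To bound the last term, let $\iota=1/(2s+d)$, so that $\beta=b^{1-\iota}$. If $s\le2-\iota$, then $\beta\le b^{s-1}$, and the term is at most $b^{s^2}=r^s$. Otherwise it is at most $\beta^{3s-2}\le\beta^{2s-\iota}$, and (3) applies because $\iota<4s^2/(4s+d)$. We conclude that
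$$\|M-\bar m-w+\nabla w\cdot\lambda\|_\infty\lesssim t^s. \tag{7}$$

**Step 4: the estimator.** From a fresh part $(X_i,V_i)_{i\le n}$, define the random linear functionals
$$\langle\hat\lambda,\varphi\rangle=\frac1n\sum_i(L^*\varphi)(X_i)-\int L^*\varphi,$$
$$\langle\hat w,\varphi\rangle=\frac1n\sum_i\big(V_i-\bar m(X_i)\big)\varphi(X_i)-\langle\hat\lambda,\varphi\nabla\bar m\rangle,$$
again omitting $\hat\lambda$ if $s\le1$. They are unbiased for $\langle\lambda,\varphi\rangle$ and $\langle w^*,\varphi\rangle$, and their variances are $O(\|\varphi\|_2^2/n)$. Finite-rank operators act on them by duality.

In the cases covered by (6), set $\hat M=\bar m+K_t\hat w$. In the case covered by (7), compute a copy $\hat\lambda'$ from another fresh part and set
$$\hat M=\bar m+K_t\hat w-\sum_{\ell\in\{1,1/2,\dots,t\}}\nabla_\ell\hat w\cdot K_{b_\ell}\hat\lambda' .$$
Here $\nabla_1=\nabla K_1$ and $\nabla_\ell=\nabla(K_\ell-K_{2\ell})$ for $\ell<1$. The bandwidth $b_\ell\in[t,t^{1/s}]$ is defined by
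$$\ell^{s-1}b_\ell^s=t^s .$$

**Step 5: bias.** By Step 2, $\|K_tw^*-w\|_2\lesssim t^s$. For the sum, we have $\sum_\ell\nabla_\ell=\nabla K_t$ and $\|\nabla(w-K_tw)\cdot\lambda\|_\infty\lesssim t^{s-1}r\le t^s$. For each $\ell$,
$$\|\nabla_\ell w\cdot\lambda-\nabla_\ell w^*\cdot K_{b_\ell}\lambda\|_\infty\lesssim\ell^{s-1}b_\ell^s+(t^s/\ell)\,r\lesssim t^s .$$
There are $O(\log n)$ terms, and $\hat w$ and $\hat\lambda'$ are independent. So (6) and (7) give $\|\mathbb E\hat M-M\|_2\lesssim t^s\log n$.

**Step 6: covariance.** For a random element $Z$ of $L^2$, let $\sigma(Z)=\|\operatorname{Cov}Z\|_{\rm HS}^{1/2}$. This is the Schatten 4-norm of the map $\varphi\mapsto\langle Z-\mathbb EZ,\varphi\rangle$, so it satisfies the triangle inequality. Also,
$$\sigma(Z)^4\le\|\operatorname{Cov}Z\|_{\rm op}\operatorname{tr}\operatorname{Cov}Z .$$
The covariance of $K_t\hat w$ has norm $O(1/n)$ and trace $O(1/(nt^d))$. By (2), $\sigma(K_t\hat w)\lesssim t^s$.

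Now fix $\ell$. Split $\nabla_\ell\hat w=F+\dot F$ and $K_{b_\ell}\hat\lambda'=R+\dot R$ into means and centred parts. We have the following bounds.

- $\|F\|_\infty\lesssim\ell^{s-1}+t^s/\ell\lesssim1$ and $\|R\|_\infty\lesssim r\le\ell$.
- $\operatorname{Cov}\dot F$ has norm $O(1/(n\ell^2))$ and trace $O(1/(n\ell^{d+2}))$.
- $\operatorname{Cov}\dot R$ has norm $O(1/n)$, and $\sup_u\mathbb E|\dot R(u)|^2\lesssim1/(nb_\ell^{d-1})$.

For the last bound, note that $|\Lambda_k^*\varphi(x)|\le\int|\varphi(x_{<k},y_{\ge k})|\,dy_{\ge k}$. The kernel of $K_{b_\ell}$ is a product of $d$ factors, each with $L^1$ norm $O(1)$ and squared $L^2$ norm $O(1/b_\ell)$. At least one factor is integrated out.

It follows that the covariances of $F\cdot\dot R$ and $\dot F\cdot R$ have norm $O(1/n)$ and trace $O(1/(nt^d))$. So both terms have $\sigma\lesssim t^s$. Conditioning on $\dot R$ gives
$$\sigma(\dot F\cdot\dot R)^4\lesssim\frac1{n^2\ell^2b_\ell^{d-1}}\cdot\frac1{n^2\ell^{d+2}b_\ell^{d-1}} .$$
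This is $O(t^{4s})$ provided that $n^4t^{4s}\ell^{d+4}b_\ell^{2d-2}\ge1$. The left side is a constant times a power of $\ell$, so it suffices to check the two endpoints.

- At $\ell=1$ it equals $n^4t^{4s+2d-2}\ge(n^2t^{4s+d})^2\ge1$.
- At $\ell=t$ we have $b_\ell^s=t\ge r^{(d)}$, and it equals $(n^2t^{4s+d})(nb_\ell^{2s+d-1})^2\ge1$.

Summing over $\ell$ gives $\sigma(\hat M)\lesssim t^s\log n$. ∎

#### A.2.4 Parts 1 and 2: the test

The four fresh parts of each arm give two independent copies $Z,Z'$ of $\hat M_0-\hat M_1$. Choose $\varepsilon\asymp t^s\log n$ that bounds both $\sigma(Z)$ and $\|\mathbb EZ-(M_0-M_1)\|_2$. Let $z=\|\mathbb EZ\|_2$ and $\Sigma=\operatorname{Cov}Z$. The statistic $S=\langle Z,Z'\rangle$ has mean $z^2$ and variance
$$\|\Sigma\|_{\rm HS}^2+2\langle\mathbb EZ,\Sigma\,\mathbb EZ\rangle\le\varepsilon^4+2\varepsilon^2z^2 .$$

Under the null, $z\le\varepsilon$. In general, $z\ge\Delta_{\mathcal C}(P)-\varepsilon$. Reject when $S>C_1\varepsilon^2$. For large enough $C_1$ and $C_2$, Chebyshev's inequality bounds the error by $\alpha/2$ both under the null and when $\Delta_{\mathcal C}\ge C_2\varepsilon$. The two pilots fail with probability at most $\alpha/2$. ∎

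### A.3 Theorem 6: Lower bounds

To show $\rho_n\ge\rho$, we give priors on $\mathcal P_s\cap\mathcal H_{\mathcal C}^\infty$ and on $\mathcal P_s\cap\{\Delta_{\mathcal C}\ge\rho\}$ whose data distributions are within $1/2-\alpha$ in total variation. Throughout, $c>0$ is a sufficiently small constant.

We may give each arm a Poisson number of observations with mean $2n$, since this number exceeds $n$ with probability tending to one. Disjoint cells of $\Omega$ then carry independent data. Write the density of an arm with respect to $\omega$ as $1+f=p(y)(1+vm(y))$. On one cell, let $\mathcal L_f$ be the likelihood ratio with respect to the case $f=0$. The Poisson formula gives
$$\mathbb E[\mathcal L_f\mathcal L_{f'}]=\exp\big(2n\langle f,f'\rangle\big), \tag{8}$$
where the inner product is that of $L^2(\omega)$ on the cell.

**Lemma 10 (Parity is invisible).** Fix $J\in\mathbb N$ and $C_0>0$, and let $N=J\lceil\log n\rceil$. Suppose $f_j$ is a polynomial in $j$ of degree at most $J$, with $f_j\ge-1$ and $2n\|f_j\|^2\le C_0$ for $j=0,\dots,N$. Then
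$$\sum_{j=0}^N2^{-N}\binom Nj(-1)^j\mathcal L_{f_j}$$
tends to zero in $L^2$ faster than any power of $1/n$.

*Proof.* By (8), the squared norm equals
$$\sum_{k\ge0}\frac{(2n)^k}{k!}\Big\|\sum_j2^{-N}\binom Nj(-1)^jf_j^{\otimes k}\Big\|^2 .$$
The inner sum is an $N$-th finite difference of a polynomial of degree at most $kJ$. It vanishes when $kJ<N$. The remaining terms sum to at most $\sum_{k\ge\log n}C_0^k/k!$. ∎

Fix a smooth mean-zero function $\varphi$ with $|\varphi|\le1$, supported in the ball of radius $1/10$ at the centre of $\Omega$. Choose it so that $\{|\varphi|=1\}$ has positive volume, at least twice that of $\{0<|\varphi|<1\}$. Given a partition into cubes of side $b$, let $\varphi_i$ be its rescaled copy in cube $i$.

#### A.3.1 Parts 1 and 2: the classical term

Take $p_0=p_1=1$ and $m_0=0$, so the canonical maps are the identity. Under the null, let $m_1=0$. Under the alternative, let $m_1=cb^s\sum_i\pm\varphi_i$ with independent uniform signs, so that $\Delta\asymp cb^s$. By (8), the $\chi^2$-divergence is at most $\exp(Cc^4n^2b^{4s+d})-1$. It is small for $b\asymp n^{-2/(4s+d)}$ and small $c$. ∎

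#### A.3.2 Parts 1 and 2: the cost of the unknown map

**Construction.** Partition $\Omega$ into boxes with side $b$ in the first $d-1$ directions and height $H$ in the last. Take $H=b$ for optimal transport and $H=1$ for the triangular class. Choose $b$ with $nHb^{2s+d-1}\asymp1$. Fix $J\ge d$ such that $nb^{s(J+1)}\to0$, and set
$$N=J\lceil\log n\rceil,\qquad\tau=cHb^s/N .$$
Then $\tau\le b$. In the triangular case this uses $s\ge1$.

We describe one box $C$, in coordinates centred in it. Let $\chi$ and $\psi$ be rescalings to $C$ of fixed smooth cutoffs that are even in each variable. The function $\chi$ has compact support in $C$ and equals one on $\frac12C$. The function $\psi$ is supported in $\frac14C$ and equals one on $\frac18C$. Let $\xi=\nabla(y_d\chi)$ for optimal transport and $\xi=\chi e_d$ for the triangular class. For $0\le j\le N$, put
$$g^j={\rm id}+j\tau\xi,\qquad p^j=\det Dg^j .$$
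Then $\|p^j-1\|_\infty\lesssim cb^s$ and $\|p^j-1\|_{C^s}\lesssim c$. For small $c$, any choice of $j$ in each box gives a $C^\infty$ diffeomorphism of $\Omega$ in the class. Its inverse is the canonical map of the resulting density.

Define
$$M(u)=c\tau^s\psi(u)\sin(\pi u_d/\tau).$$
In arm 0, take $p_0=1$ and $m_0=M$. In arm 1, draw $j\sim{\rm Binomial}(N,1/2)$ independently in each box and take $p_1=p^j$. Let $m_1=M\circ g^j$ under the null and $m_1=-M\circ g^j$ under the alternative.

On $\frac12C$, the map $g^j$ is a translation by $j\tau\le H/8$. Therefore
$$M(g^j(y))=(-1)^jc\tau^s\,\psi(y+j\tau e_d)\sin(\pi y_d/\tau), \tag{9}$$
and this function is supported where $p^j=1$. Since $\tau\le b$, both $m_a$ have $C^s$ norm $O(c)$. Since $M$ is odd in $u_d$, the covariate has mean zero in both arms. So all these trials lie in $\mathcal P_s$. The null trials lie in $\mathcal H_{\mathcal C}^\infty$, and the alternatives have $\Delta_{\mathcal C}=2\|M\|_1\gtrsim\tau^s$.

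**Indistinguishability.** Arm 0 is the same under both priors. In (9), replace $\psi(y+j\tau e_d)$ by its Taylor polynomial of degree $J$ in $j$. The uniform error is $O(b^{s(J+1)})$. The total variation between two Poisson processes is at most the $L^1$ distance of their intensities, so this replacement costs $o(1)$.

On a box, arm 1 now has $f=f_{j,\varsigma}$, where $\varsigma$ is the sign in front of the sine. We have $\varsigma=(-1)^j$ under the null and $\varsigma=-(-1)^j$ under the alternative. For fixed $\varsigma$, the function $f_{j,\varsigma}$ is a polynomial in $j$ of degree at most $J$, and
$$2n\|f_{j,\varsigma}\|^2\lesssim nHb^{d-1}b^{2s}\lesssim1 .$$
The two mixture densities on the box differ by
$$\sum_j2^{-N}\binom Nj(-1)^j\big(\mathcal L_{f_{j,+}}-\mathcal L_{f_{j,-}}\big).$$
Lemma 10 applies to both terms. There are $O(n)$ boxes, so the overall total variation tends to zero.

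Hence $\rho_n\gtrsim\tau^s$. Finally, $\tau\log n\asymp n^{-(s+1)/(2s+d)}$ for optimal transport and $\tau\log n\asymp n^{-s/(2s+d-1)}$ for the triangular class. ∎

#### A.3.3 Part 3: amplification along the ordering

Centre the cube at the origin. Let $\chi\in C_c^\infty(-1/2,1/2)$ equal one on $[-1/4,1/4]$. Let $\varsigma$ be smooth, with $\varsigma(x+1)=-\varsigma(x)$ and $\varsigma=1$ on $[1/4,3/4]$. Set
$$\ell_1=cn^{-1/2},\qquad\ell_{k+1}=c\ell_k^s,\qquad\vartheta_k(x)=\chi(x)\varsigma(x/\ell_k).$$
For $a\in\{0,1\}$, define a triangular monotone map $g_a$ by
$$g_{a,1}(y)=y_1+a\ell_1\chi(y_1),\qquad g_{a,k+1}(y)=y_{k+1}+\tfrac12\ell_{k+1}\vartheta_k(y_k)\chi(y_{k+1}).$$
Let $p_a=\det Dg_a$ and $m_0(y)=\ell_{d+1}\vartheta_d(y_d)$. Let $m_1=m_0+\int(p_0-p_1)m_0$. The added constant is $O(\ell_1\ell_{d+1})$ and makes the $V$-marginals equal. Since $\|\ell_{k+1}\vartheta_k\|_{C^s}\lesssim c$, this defines a trial $(P_0,P_1)\in\mathcal P_s$.

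The trial $(P_0,P_0)$ lies in $\mathcal P_s\cap\mathcal H^\infty_{\rm tri}$. As $\chi^2(P_1\|P_0)\lesssim c^2/n$, the two trials generate data within $O(c)$ in total variation.

It remains to bound the violation. Consider the points $y$ with $|y_k|\le1/8$ and $|\vartheta_k(y_k)|=1$ for all $k$. Their $\nu_0$-mass is bounded away from zero. For such $y$, let $y'=g_1^{-1}(g_0(y))$. Then $y'_1=y_1-\ell_1$. If $y'_k=y_k\pm\ell_k$, then $\vartheta_k(y'_k)=-\vartheta_k(y_k)$, and for $k<d$ this gives
$$y'_{k+1}=y_{k+1}+\ell_{k+1}\vartheta_k(y_k)=y_{k+1}\pm\ell_{k+1}.$$
By induction, $|m_0(y)-m_0(y')|=2\ell_{d+1}$. Therefore $\Delta_{\rm tri}\gtrsim\ell_{d+1}\asymp n^{-s^d/2}$. ∎

#### A.3.4 Part 4: general bijections

Use cubes of side $b\asymp n^{-1/(2s+d)}$. Let $N=\lceil\log n\rceil$ and $\tau=cb^s/N$. Take
$$p_0=p_1=1,\qquad m_a=\tau\sum_ij_{a,i}\varphi_i .$$
Draw the $j_{0,i}$ independently from ${\rm Binomial}(N,1/2)$ conditioned to be even. We compare three priors for arm 1.

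- (E) The $j_{1,i}$ are fresh independent draws conditioned to be even.
- (O) The $j_{1,i}$ are fresh independent draws conditioned to be odd.
- (S) The $j_{1,i}$ are a uniformly random shuffle of the $j_{0,i}$.

*Prior (S) lies in the null.* By Lemma 8, the central balls of two adjacent cubes can be exchanged by translations inside the union of those cubes. These exchanges generate all permutations. So $m_0=m_1\circ T$ for a volume-preserving $C^\infty$ diffeomorphism $T$.

*Prior (O) lies in the alternative.* The function $x\mapsto\operatorname{dist}(x,2\tau\mathbb Z)$ is 1-Lipschitz and at most $\tau$. It equals $\tau$ at $m_1(y)$ whenever some $|\varphi_i(y)|=1$. It vanishes at $m_0(y)$ unless some $|\varphi_i(y)|\in(0,1)$. By the choice of $\varphi$, we get $\Delta_{\rm bij}\gtrsim\tau$.

*Priors (E) and (O) are close.* On each cube, their mixture densities differ by twice the sum in Lemma 10, with $J=1$. So their total variation tends to zero.

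*Priors (E) and (S) are close.* Translate the data of every cube to one reference cube. Let $R_j$ be their law at height $j$, and let $R$ be the mixture over even $j$. Define
$$k(x,x')=\mathbb E_j\Big[\frac{dR_j}{dR}(x)\frac{dR_j}{dR}(x')\Big].$$
This is a positive semidefinite kernel of finite rank on $L^2(R)$, and the constants have eigenvalue one. By convexity of the $\chi^2$-divergence, its other eigenvalues $\mu_i$ satisfy
$$\sum_i\mu_i=\mathbb E_j\chi^2(R_j\|R)\le\max_{j,j'}\chi^2(R_j\|R_{j'})\le e^{Cc^2nb^{2s+d}}-1\lesssim c^2 .$$

The likelihood ratio of (S) to (E) is $\mathbb E_\pi\prod_ik(x_i,x'_{\pi(i)})$, where $\pi$ is a uniform permutation of the $b^{-d}$ cubes. Integrating along cycles shows that its second moment is
$$\mathbb E_\pi\prod_{\text{cycles }o\text{ of }\pi}\Big(1+\sum_i\mu_i^{2|o|}\Big).$$
By the cycle index formula, this is the coefficient of $z^{b^{-d}}$ in
$$\exp\Big(\sum_{l\ge1}\frac{z^l}l\Big(1+\sum_i\mu_i^{2l}\Big)\Big)=\frac1{1-z}\prod_i\frac1{1-\mu_i^2z}.$$
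It is therefore at most $\prod_i(1-\mu_i^2)^{-1}=1+O(c^4)$.

Thus (S) and (O) are within $O(c^2)+o(1)$ in total variation, and $\rho_n({\rm bij})\gtrsim n^{-s/(2s+d)}/\log n$. ∎
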